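# The Exact Price of Exploration in Online Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Alpha-investing, LOND, LORD and their randomized wrappers learn about a stream only through their own discoveries. During a long run of nulls, such a procedure must either keep paying for false discoveries or risk missing the signals when they arrive. We determine this trade-off exactly in the weighted-regret model of Hao et al. (2026).

The main result is a complete class theorem. Every procedure of this kind is matched by a deterministic alpha-investing rule with scheduled deposits, up to a factor $1+\varepsilon$ and an additive constant, at all horizons and all drought lengths simultaneously. The theorem yields the Pareto frontier, the minimax regret and the optimal exploration schedule, with sharp constants, for a range of alternatives that includes Lehmann, Gaussian and Beta signals.

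We also find the exact cold-start cost of finite-sample false discovery rate (FDR) control at level $\alpha$, for weak signals whose optimal threshold meets that level. If the $p$-value density after the drought equals $\ell$ at the origin, the minimax regret is the fraction $(1-\alpha)/(1-\alpha+\alpha\ell)$ of the largest possible gain. Randomization brings no first-order benefit without the FDR constraint, but it does with the constraint.

## 1 Introduction

In online multiple testing, hypotheses arrive one at a time and each decision is final. In the original formulation of the problem [2–4], the next threshold is computed from past decisions. Discoveries raise the threshold and their absence lowers it. A long drought of signals can therefore leave the procedure unable to notice a later burst, a failure known as alpha-death [5].

Hao, Zhou, Kong and Wei [1] study this failure through the weighted regret $aV_T+bM_T$, where $V_T$ counts false discoveries and $M_T$ counts missed signals. Their wrapper, DOMT, adds a random perturbation of size $\kappa\alpha/\sqrt t$ to a baseline threshold and hides the extra discoveries from the baseline. It recovers order $\sqrt T$ of a loss that is linear in $T$. Their work raises three questions:

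- What is the optimal exploration coefficient $\kappa$ for a given ratio $M=b/a$?
- Should an exploratory discovery earn a discounted refund of wealth, and of what size?
- Is randomness really needed?

All three ask how well *any* procedure can do when discoveries are its only source of information. We answer this with a lower bound that holds procedure by procedure and a rule that attains it. The rule is alpha-investing, with a refund chosen so that its wealth behaves like a log-likelihood ratio for the end of the drought.

The **contributions** are as follows. Here $g$ is the optimal gain per round in the burst, and $I=\ell-1-\log\ell$.

**(i) Conservation law.** The false discoveries that a procedure makes under the global null determine a lower bound on its loss after every drought (Section 4).

**(ii) Algorithm.** Alpha-investing with deposits and a refund near $\log\ell/(\ell-1)$ attains this bound for every exploration schedule (Section 5).

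**(iii) Sharp constants.** For weak signals, the minimax excess regret is $\sqrt{2agT/I}$ to first order, and exactly twice that when the horizon is unknown. We also give the constants for unbounded densities, where $t^{-1/2}$ is no longer the optimal exploration rate (Section 6).

**(iv) FDR control.** We determine the cold-start cost of finite-sample FDR control and separate randomized from deterministic procedures (Section 7).

All proofs are in the appendix.

## 2 Related work

Alpha-investing is due to Foster and Stine [2] and was developed in [3–5] as a way of controlling error rates. Threshold floors against alpha-death appear in [6]. SAFFRON [7] also uses $p$-values that it did not reject, so it lies outside our model. Regret with known local false discovery rates is studied in [8], and testing with revealed outcomes in [9–11]. We assume that no labels are revealed.

If every $p$-value is observed, the end of a drought can be detected without rejecting anything, with logarithmic delay [12]. Exploration is an issue only when feedback is censored. The closest results on costly observation are those of Dalang and Shiryaev [13], who solve a Bayesian problem for Brownian motion, and Banerjee and Veeravalli [14]. In [14], a CUSUM statistic recovers at a fixed rate while observations are skipped. Our deposits use the same idea.

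A trade-off between exploration and delay is known up to constants for switching bandits [15], and a related trade-off is known for apple tasting [16]. Our lower bound uses the change of measure familiar from [15]. The new features are the sharp constant and a matching rule for every schedule. Section 7 borrows two further ideas: a random time and scale against a fixed sequence [17], and random audits [18].

## 3 Problem setup

**The protocol.** In round $t$ the procedure chooses $\lambda_t\in[0,1]$ and makes the decision $\delta_t=\mathbf 1\{p_t\le\lambda_t\}$, where $p_t\in(0,1]$. It observes $\delta_t$, and it observes $p_t$ if $\delta_t=1$. The threshold may depend on earlier observations and on an independent random seed. Throughout, *procedure* means a rule of this kind. The class contains alpha-investing, LOND, LORD, and DOMT applied to any of them.

Write $Y_t=0$ for a null and $Y_t=1$ for a signal. Let $R_t$, $V_t$ and $M_t$ count discoveries, false discoveries and missed signals up to time $t$.

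**The bursty model.** As in [1], the first $\nu$ hypotheses are null. Each later hypothesis is null with probability $\pi\in(0,1)$. The pairs $(Y_t,p_t)$ are independent, null $p$-values are uniform, and signal $p$-values have a continuous, concave, non-uniform distribution function $G$. We denote this law by $\mathbb P_\nu$ and the global null by $\mathbb P_\infty$. Put
$$F(x)=\pi x+(1-\pi)G(x),\qquad f=F',\qquad \ell=f(0+)>1,\qquad r(x)=\frac{(1-x)f(x)}{1-F(x)}.$$

**Assumptions on the signal.** We treat two regimes.

- *Weak signals:* $\ell<\infty$, and the hazard ratio satisfies $r\le\ell$. Examples are Lehmann alternatives $\mathrm{Beta}(1,L)$, their finite mixtures, and logistic shifts. We set $s=1$.
- *Strong signals:* $\ell=\infty$, and $F(cx)/F(x)\to c^s$ as $x\downarrow0$ for all $c>0$ and some $s\in(0,1]$. Examples are Gaussian shifts, with $s=1$, and $\mathrm{Beta}(s,L)$ with $s<1\le L$.

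The first regime is the Lipschitz setting of [1] with a shape condition added.

**Evaluation metrics.** Fix $a,b>0$. In a round of the burst, threshold $x$ lowers the expected weighted regret by
$$\gamma(x)=b(1-\pi)G(x)-a\pi x.$$
We assume that $g=\max\gamma$ is positive and attained at some $\lambda^*\in(0,1)$. An oracle that knows $\nu$ uses threshold $0$ in the drought and $\lambda^*$ afterwards.

The *profile* of a procedure is the sequence $v_t=\mathbb E_\infty\lambda_t$. Let $B(t)=\sum_{i\le t}v_i=\mathbb E_\infty V_t$. For $0\le\nu\le T$, the expected weighted regret in excess of the oracle's is
$$\mathcal E_T(\nu)=aB(\nu)+\mathcal L_T(\nu),\qquad \mathcal L_T(\nu)=\sum_{t=\nu+1}^T\big(g-\mathbb E_\nu\gamma(\lambda_t)\big).$$
This differs from the objective of [1] only by a term that does not depend on the procedure.

## 4 The conservation law for regret

One round at threshold $x$ carries Kullback–Leibler information
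$$k(x)=-\int_0^x\log f(y)\,dy+(1-x)\log\frac{1-x}{1-F(x)}$$
for the drought against the burst. Let $d$ be the least concave majorant of $k$ on $[0,1]$.

**Lemma 1 (Information per round).** The function $d$ is bounded and nondecreasing. For weak signals, $d(x)\le Ix$ and $1-F(x)\ge(1-x)^\ell$ for all $x$, and $d(x)\sim Ix$ as $x\downarrow0$. For strong signals, $d(x)\sim F(x)$ as $x\downarrow0$.

For any sequence $v$ in $[0,1]$, define
$$D_T(\nu)=\sum_{t=\nu}^{T-1}\exp\Big(-\sum_{i=\nu+1}^t d(v_i)\Big).$$

**Theorem 1 (Conservation law).** For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon,a,b,\pi,G$, such that every procedure satisfies
$$\mathcal L_T(\nu)\ge(1-\varepsilon)\,g\,D_T(\nu)-C\qquad\text{for all }\nu\le T,$$
where $D_T$ is computed from the procedure's own profile.

**Remark 1 (An exchange rate).** For weak signals, each expected false discovery can reduce the chance of overlooking a burst by a factor of at most about $e^{I}$. Randomization does not improve this rate. Neither do refunds that depend on the size of a rejected $p$-value.

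## 5 The refund algorithm and its completeness

### 5.1 The mechanism

Define
$$\omega^*=\frac{\log\ell}{\ell-1}\ \text{ for weak signals},\qquad \omega^*=0\ \text{ for strong signals}.$$

**Algorithm 1 (Alpha-investing with deposits).** The inputs are a sequence $v$ in $[0,1]$, a refund $\omega\in(0,1)$, and positive constants $c,\eta,u,n$. Start with an account $W=0$ and a reserve $Q=0$. In round $t$:

1. **Deposit.** Add $cv_t$ to $Q$. If $W<\eta$, move $\min(Q,\eta-W)$ from $Q$ to $W$.
2. **Exploring round.** If $W<n$, test at $\lambda_t=\min(W,\eta)$ and set $W\leftarrow W-\lambda_t+\omega\delta_t$.
3. **Working round.** Otherwise, test at $\lambda_t=\lambda^*$ and set $W\leftarrow W+u\big(\delta_t-\tfrac12[\lambda^*+F(\lambda^*)]\big)$.

At a small threshold, the log-likelihood ratio of one decision under a weak signal is close to $\delta_t\log\ell-(\ell-1)\lambda_t$. For $\omega=\omega^*$, this is $\ell-1$ times the wealth update in step 2.

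### 5.2 The complete class theorem

**Theorem 2 (Attainment).** For every $\varepsilon>0$ there are parameters $\omega,c,\eta,u,n$ and a constant $C$ such that, for every input sequence $v$ and all $t$ and $\nu\le T$, Algorithm 1 satisfies
$$\mathbb E_\infty V_t\le(1+\varepsilon)\sum_{i\le t}v_i,\qquad \mathcal L_T(\nu)\le(1+\varepsilon)\,g\,D_T(\nu)+C.$$
Here $D_T$ is computed from the input sequence. One can take $\omega\to\omega^*$ and $c\to1-\omega^*$ as $\varepsilon\to0$.

Feeding the profile of an arbitrary procedure into Algorithm 1, and comparing with Theorem 1, gives the main result.

**Corollary 1 (Alpha-investing is a complete class).** For every $\varepsilon>0$ there is a constant $C$ with the following property. For every procedure $A$, some deterministic rule $A'$ of the form of Algorithm 1 satisfies
$$\mathbb E_\infty V_T^{A'}\le(1+\varepsilon)\,\mathbb E_\infty V_T^{A},\qquad \mathcal E^{A'}_T(\nu)\le(1+\varepsilon)\,\mathcal E^{A}_T(\nu)+C$$
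simultaneously for all $T$ and all $\nu\le T$.

### 5.3 Unknown signals

Algorithm 1 uses the signal law to set its parameters and its working threshold. The exploration itself needs almost none of this knowledge.

**Proposition 1 (Universal exploration).** Fix $\omega\in(0,1)$ and $c>1$. Take $\eta=1/\log T$ and $n=\log^2T$, and let $\tau$ be the first working round. Before $\tau$, the rule does not involve $\pi$ or $G$. The following hold uniformly in $v$ and $\nu$ as $T\to\infty$.

1. Under $\mathbb P_\infty$, the expected number of false discoveries made by time $t$ and before $\tau$ is at most $\frac{c}{1-\omega}\sum_{i\le t}v_i$. Moreover, $\mathbb P_\infty(\tau\le T)=O(T^{-2})$.
2. For every signal with $\omega^*<\omega$, the expected number of rounds in $(\nu,T]$ before $\tau$ is at most $(1+o(1))D_T(\nu)+O(\log^3T)$.

A single rule with a small refund therefore explores almost optimally for all strong signals. At time $\tau$ one can hand over to any method for learning $\lambda^*$, whose regret is then added.

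## 6 The Pareto frontier and the optimal exploration rate

Theorems 1 and 2 reduce the design of a procedure to the choice of a deterministic sequence $v$. For large $T$, let $x_T$ solve $aTx\,d(x)=g$, and put
$$C_T=aTx_T=\frac{g}{d(x_T)},\qquad \kappa_s=\Big(\frac{s^2}{1+s}\Big)^{1/(1+s)}.$$

**Theorem 3 (Sharp constants).** As $T\to\infty$:

1. **Pareto frontier.** Let the budget $B_T=o(T)$ be bounded away from zero. Over procedures with $\mathbb E_\infty V_T\le B_T$,
$$\inf\max_\nu\mathcal L_T(\nu)\sim\frac{gT}{1+T\,d(B_T/T)}.$$
2. **Known horizon.** Over all procedures,
$$\inf\max_\nu\mathcal E_T(\nu)\sim(1+1/s)^{s/(1+s)}\,C_T.$$
3. **Unknown horizon.** Over procedures that do not depend on $T$,
$$\inf\limsup_{T\to\infty}\max_\nu\frac{\mathcal E_T(\nu)}{C_T}=(1+s)\,\kappa_s^{-s}.$$
The infimum is approached by Algorithm 1 with $v_t=\kappa_sx_t$ for large $t$.

**Remark 2 (Weak signals).** The three values become
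$$\frac{gT}{1+IB_T},\qquad \sqrt{\frac{2agT}{I}},\qquad 2\sqrt{\frac{2agT}{I}}.$$
Write the optimal horizon-free deposit as $\kappa\alpha/(2\sqrt t)$, the mean perturbation in the notation of [1]. Then
$$\kappa^*(M)=\frac{1}{\alpha(\ell-1)}\sqrt{2I\max_x\{M(1-\pi)G(x)-\pi x\}}.$$
Thus the rate $t^{-1/2}$ proposed in [1] is optimal in this regime, provided that discoveries earn a refund. Without one, DOMT changes its baseline's regret by only $O(\sqrt T)$. If that baseline controls FDR, the worst-case excess regret stays linear by Theorem 4 below.

**Remark 3 (Strong signals).** For a Gaussian shift $\mu$, one has $C_T=\sqrt T\exp\{-(\mu/2+o(1))\sqrt{\log T}\}$. For the $\mathrm{Beta}(0.3,15)$ signals in the experiments of [1], the minimax excess regret has order $T^{3/13}$, and the optimal exploration rate is $t^{-10/13}$.

## 7 The exact cold-start tax under FDR control

Call a procedure *FDR-valid* if $\mathbb E[V_t/\max(R_t,1)]\le\alpha$ for all $t\le T$, for every fixed label sequence with independent $p$-values, uniform nulls and arbitrary signal distributions. Let
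$$\mathcal G_T(\nu)=g(T-\nu)-\mathcal E_T(\nu)$$
be its regret reduction relative to never rejecting.

### 7.1 The FDR barrier

**Theorem 4 (Limits of FDR-valid procedures).** Suppose the signal is weak and the procedure is FDR-valid. Put $S(t)=\mathbb P_\infty(R_t=0)$. Then $S(T)\ge1-\alpha$, and
$$\mathcal E_T(\nu)\ge g\sum_{t=\nu+1}^T S(\nu)^{1-\ell}S(t)^\ell-b.\tag{1}$$
If the procedure is deterministic, then also
$$\mathcal G_T(\nu)\le g(T-\nu)\prod_{1\le j\le1/\alpha}\big(1-(1-j\alpha)^\ell\big)+b/\alpha.\tag{2}$$

### 7.2 One discovery is enough

Bound (1) accounts only for the wait until the first discovery. It is nevertheless attainable. If the first discovery is placed at random, the discoveries that follow it are false with almost the same probability. The procedure can therefore collect many of them at almost no cost in FDR, and they dilute the errors made later while learning.

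Let $h\ge0$ have bounded variation on $[0,1]$. Put $H(y)=\int_0^yh$, and assume $H(1)\le-\log(1-\alpha)$. Set
$$J=\lceil\log T\rceil,\quad N=\lceil\sqrt T\rceil,\quad \epsilon=J^{-1/2},\quad \alpha'=\alpha-4\epsilon,\quad q_t=J\,\frac{\log(1-\alpha')}{\log(1-\alpha)}\int_{(t-1)/T}^{t/T}h.$$

**Algorithm 2.** Draw $\xi$ uniformly from $[0.96,0.98]$ and put $n=\lceil T^\xi\rceil$. Divide time into blocks of length $N$.

1. **Probe.** Until the first discovery, use threshold $1/J$ with probability $q_t$, and threshold $0$ otherwise.
2. **Collect.** Use threshold $1/J$ until there are $n$ discoveries in all. Then use threshold $0$ until the block ends.
3. **Learn.** Run the following routine afresh in each later block.
   - Use each threshold $j/J$, $1\le j<J$, for $\lceil\sqrt N\rceil$ rounds. Let $\hat F$ denote the rejection frequencies, with $\hat F(0)=0$, and put $\hat\pi=J(1-\hat F(1-1/J))$.
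   - Let $\hat\lambda$ maximize $b\hat F(x)-(a+b)\hat\pi x$ over the grid points $x\in[0,1)$ with $\hat\pi x\le\alpha'\hat F(x)$.
   - In each remaining round, *audit* at threshold $1-1/J$ with probability $N^{-1/4}$, and otherwise test at $\hat\lambda$. An audit without a discovery adds $JN^{1/4}\hat\lambda$ to a counter $\hat V$, which starts at zero.
   - Use threshold $0$ for the rest of the block once $\hat V>\alpha'R+N^{7/8}$, where $R$ counts the block's discoveries.

Define $g_\alpha=\sup\big(\{0\}\cup\{\gamma(x):\pi x<\alpha F(x)\}\big)$. This equals $g$ whenever $\pi\lambda^*<\alpha F(\lambda^*)$, and in particular whenever $b/(a+b)\le\alpha$.

**Theorem 5 (Attainment with finite-sample FDR control).**

1. For all $T\ge T_0(\alpha,h)$, Algorithm 2 is FDR-valid. More generally, it has FDR at most $\alpha$ at every $t\le T$ on any stream that is independent of its seed and whose null $p$-values are super-uniform given the past.
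2. For every weak signal with $G'(1)=0$, uniformly in $\nu=\rho T$,
$$\mathcal G_T(\nu)\ge g_\alp T\int_\rho^1\Big(1-e^{-H(\rho)-\ell[H(y)-H(\rho)]}\Big)dy-o(T).$$
For strong signals with $G'(1)=0$ and constant $h>0$, the exponential term can be dropped.

Given $h$, the algorithm uses no knowledge of $\pi$ or $G$. The condition $G'(1)=0$ makes $\pi$ identifiable. When $g_\alpha=g$, part 2 matches (1) with $S(t)=e^{-H(t/T)}$.

**Corollary 2 (The cold-start tax).** For a weak signal with $G'(1)=0$ and $g_\alpha=g$,
$$\inf_{\text{FDR-valid}}\ \max_\nu\mathcal E_T(\nu)\sim\frac{1-\alpha}{1-\alpha+\alpha\ell}\;gT.$$

**Remark 4 (Where randomization is needed).** Take $\nu=0$ under the conditions of Corollary 2. By (1), at most a fraction $1-(1-\alpha)^\ell$ of the oracle's gain is attainable in the limit. Concentrating $h$ near zero approaches this fraction for all such signals at once. Deterministic procedures are limited to the product in (2), which is strictly smaller when $\alpha<1/2$. For $\alpha=0.05$ and $\ell=5$, the two fractions are $0.226$ and less than $0.017$.

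**Remark 5 (The role of Algorithm 2).** Algorithm 2 identifies what the FDR criterion permits and is not meant for practice. Its $T_0$ is very large, and with probability up to $\alpha$ it makes many false discoveries under the global null. A budget on $\mathbb E_\infty V_T$, as in Theorem 3, excludes this behavior.

## 8 Conclusion

For procedures that learn from their discoveries, optimal exploration is alpha-investing with scheduled deposits and a discounted refund. The schedule, the refund and the resulting regret are explicit. Randomization gives a first-order improvement only once FDR is imposed as a hard constraint.

The results concern a single drought. We have not determined the sharp constants for recurrent droughts, for bounded densities that violate $r\le\ell$, or under FDR control when $g_\alpha<g$.

## Organization of the Appendix

- **Appendix A** proves the information bounds and the conservation law.
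- **Appendix B** analyzes Algorithm 1.
- **Appendix C** optimizes the profile.
- **Appendix D** proves the results on FDR control.

We write $\mathcal F_t$ for the σ-field generated by the seed and the observations up to round $t$.

## A Deferred Proofs for Section 4

### A.1 Proof of Lemma 1

Concavity gives $r\ge1$. Differentiation gives $k'=r-1-\log r\ge0$ almost everywhere. Since $f\ge\pi$, we also have $k\le\log(1/\pi)$. Hence $d$ is bounded and nondecreasing.

For weak signals, $r\le\ell$ and $r(0+)=\ell$. So $k(x)\le Ix$ and $k(x)\sim Ix$, and $d$ inherits both properties. Also,
$$-\log(1-F(x))=\int_0^x\frac{r(y)}{1-y}\,dy\le-\ell\log(1-x).$$

For strong signals, $k'\sim f$ at zero, so $k\sim F$. For each $\zeta>0$, the bounded function $k$ lies below the concave function $(1+\zeta)F(x)+C_\zeta x$ for some $C_\zeta$. Since $x=o(F(x))$, it follows that $d\sim F$. ∎

### A.2 Proof of Theorem 1

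Fix $\nu\le t<T$ and put $K_t=\sum_{i=\nu+1}^td(v_i)$. Let $\Lambda$ be the likelihood ratio of $\mathbb P_\nu$ to $\mathbb P_\infty$ on $\mathcal F_t$. By the chain rule and Jensen's inequality,
$$-\mathbb E_\infty\log\Lambda=\sum_{i=\nu+1}^t\mathbb E_\infty k(\lambda_i)\le K_t.$$

Fix $\zeta\in(0,1)$ with $bF(\zeta)<g$. Put $A=\{\lambda_{t+1}\le\zeta\}\in\mathcal F_t$ and $q=\mathbb P_\infty(A^c)$. Markov's inequality gives $q\le v_{t+1}/\zeta$. Jensen's inequality on $A^c$ gives
$$\mathbb E_\infty[\log\Lambda;A^c]\le q\log(1/q)\le\zeta+q\log(1/\zeta).$$
Using $\Lambda\ge e^{-K_t}(1+K_t+\log\Lambda)$, we obtain
$$\begin{aligned}
\mathbb P_\nu(A)&\ge e^{-K_t}\big[(1-q)(1+K_t)-K_t-\zeta-q\log(1/\zeta)\big]\\
&\ge(1-\zeta)e^{-K_t}-\zeta^{-1}v_{t+1}\big(1+\log(1/\zeta)+K_t\big)e^{-K_t}.
\end{aligned}$$

By concavity, $v_{t+1}\le(K_{t+1}-K_t)/d(1)$. The sum over $t$ of the last term is therefore at most a constant times a Riemann sum of the decreasing integrable function $(1+\log(1/\zeta)+K)e^{-K}$, with mesh at most $d(1)$. So that sum is bounded by a constant $C_\zeta$.

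The loss $g-\gamma(\lambda_{t+1})$ is always nonnegative, and on $A$ it is at least $g-bF(\zeta)$. Hence
$$\mathcal L_T(\nu)\ge(g-bF(\zeta))\big[(1-\zeta)D_T(\nu)-C_\zeta\big].$$
Taking $\zeta$ small completes the proof. ∎

## B Deferred Proofs for Section 5

### B.1 Proof of Theorem 2

**Step 1: Parameters.** Fix any $\omega\in(\omega^*,1)$ and $c>1-\omega^*$. For $\psi>0$, let $\varphi=(1-e^{-\psi})F$. Let $\sigma$ be the right derivative of $\varphi$ at $\eta$. Let $\bar\varphi$ equal $\varphi$ on $[0,\eta]$ and continue linearly with slope $\sigma$. We claim that, for a suitable $\psi$ and all small $\eta$,
$$\sigma\omega\ge\psi,\qquad \bar\varphi(cx)\ge d(x)\quad\text{for }0\le x\le1.\tag{3}$$

For weak signals, take $\psi=\log\ell$. Then $\sigma\to\ell-1$ as $\eta\to0$. The first inequality follows from $\omega>\omega^*$. The second follows from $\bar\varphi(cx)\ge\sigma cx$ and $c(\ell-1)>I$.

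For strong signals, we have $c>1$, so we can choose $\psi$ with $(1-e^{-\psi})c^s>1$. By Lemma 1, $\bar\varphi(cx)\ge\varphi(cx)\ge d(x)$ on an interval $[0,x_0]$ that does not depend on $\eta$. The rest of (3) follows because $\sigma\to\infty$.

Put $m=F(\lambda^*)-\lambda^*>0$. Choose $\eta\le\lambda^*$ satisfying (3) and
$$\varphi(\eta)\le\min\{m^2/2,\ \log(1+\varepsilon)\}.$$
Set $u=2m/\sigma$, and require $n\ge\max(1,u)$. The account then stays nonnegative.

Let $\Delta_t$ be the change in $W$ in step 2 or 3 of the algorithm. In an exploring round of the burst,
$$\mathbb E_\nu[e^{-\sigma\Delta_t}\mid\mathcal F_{t-1}]=e^{\sigma\lambda_t}\big(1-F(\lambda_t)(1-e^{-\sigma\omega})\big)\le e^{\sigma\lambda_t}(1-\varphi(\lambda_t))\le1,\tag{4}$$
because $\sigma\lambda_t\le\varphi(\lambda_t)$. In a working round, Hoeffding's lemma gives
$$\mathbb E_\nu[e^{-\sigma\Delta_t}\mid\mathcal F_{t-1}]\le e^{-m^2/2}\ \ (t>\nu),\qquad \mathbb E_\infty[e^{\sigma\Delta_t}\mid\mathcal F_{t-1}]\le e^{-m^2/2}.\tag{5}$$

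**Step 2: Exploring rounds with $\lambda_t<\eta$.** Let $Z_t$ be the value of $W+Q$ after round $t$, and put $y=cv_t$, so that $Z_t-Z_{t-1}=y+\Delta_t$. We show that for $t>\nu$,
$$\mathbb E_\nu[e^{-\sigma(Z_t-Z_{t-1})}\mid\mathcal F_{t-1}]\le e^{-\bar\varphi(y)}\le e^{-d(v_t)}.\tag{6}$$

In an exploring round, (4) bounds the left side by $\exp\{\sigma(\lambda_t-y)-\varphi(\lambda_t)\}$. The deposit step ensures that $\min(y,\eta)\le\lambda_t\le\eta$. If $y\le\lambda_t$, concavity gives $\varphi(\lambda_t)\ge\varphi(y)+\sigma(\lambda_t-y)$. Otherwise $\lambda_t=\eta<y$, and the exponent equals $-\bar\varphi(y)$. In a working round, use (5) together with $\bar\varphi(y)\le\varphi(\eta)+\sigma y$. This proves (6).

If round $t+1$ explores with $\lambda_{t+1}<\eta$, then $Z_t<\eta$. By (6), Markov's inequality and $Z_\nu\ge0$, this event has probability at most
$$e^{\sigma\eta}\exp\Big(-\sum_{i=\nu+1}^td(v_i)\Big).$$
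The expected number of such rounds in $(\nu,T]$ is thus at most $e^{\varphi(\eta)}D_T(\nu)\le(1+\varepsilon)D_T(\nu)$.

**Step 3: Exploring rounds with $\lambda_t=\eta$.** By (4) and (5), the process $e^{-\sigma W}$ is a supermartingale in $[0,1]$ during the burst, since transfers from the reserve only decrease it. Each exploring round at threshold $\eta$ lowers its conditional mean by at least
$$e^{-\sigma n}\big[1-e^{\varphi(\eta)}(1-\varphi(\eta))\big]>0.$$
So the expected number of these rounds is bounded by a constant.

Working rounds in the burst lose nothing. Exploring rounds lose at most $g$, because $\gamma\ge0$ on $[0,\lambda^*]$. This proves the bound on $\mathcal L_T(\nu)$.

**Step 4: False discoveries under $\mathbb P_\infty$.** Write $B=\sum_{i\le t}v_i$. The conditional mean of $\Delta_i$ is $-(1-\omega)\lambda_i$ in exploring rounds, and it is negative in working rounds. Since $Z_t\ge0$, exploring rounds produce at most $cB/(1-\omega)$ false discoveries in expectation.

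Choose $\vartheta\in(0,\sigma]$ with $e^{\vartheta\omega}-1\le\vartheta$, and consider $e^{\vartheta W}$. It starts at $1$ and is never below $1$. Its changes are bounded as follows.

- Transfers increase it by at most $\vartheta e^\vartheta cB$ in total, since they leave $W\le\eta\le1$.
- An exploring test multiplies its conditional mean by $e^{-\vartheta\lambda_i}(1+\lambda_i(e^{\vartheta\omega}-1))\le1$.
- By (5) and Jensen's inequality, a working test lowers its conditional mean by at least $e^{\vartheta n}(1-e^{-\vartheta m^2/(2\sigma)})$.

The expected number of working rounds is therefore at most $C'e^{-\vartheta n}B$, with $C'$ independent of $n$. Hence
$$\mathbb E_\infty V_t\le\Big(\frac c{1-\omega}+C'e^{-\vartheta n}\Big)B.$$
Choose $\omega$ and $c$ at the outset so that $c/(1-\omega)\le1+\varepsilon/2$, and then take $n$ large. ∎

### B.2 Proof of Proposition 1

Consider the rule that explores forever. It agrees with Algorithm 1 before $\tau$.

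Step 4 gives the bound on false discoveries. With $\vartheta$ depending only on $\omega$, optional stopping of $e^{\vartheta W}$ gives
$$\mathbb P_\infty(\tau\le T)\le(1+\vartheta e^\vartheta cT)e^{-\vartheta n}=O(T^{-2}).$$

If $\omega^*<\omega$, then (3) holds for large $T$. By Step 2, the expected number of burst rounds with $\lambda_t<\eta$ is at most $(1+o(1))D_T(\nu)$.

Also $\omega\ell>1$. So for large $T$, every test in the burst increases $W$ by at least $c_0\lambda_t$ in conditional mean, for a constant $c_0>0$. The account is at most $n+1$ up to time $\tau$. The expected number of burst rounds before $\tau$ with $\lambda_t=\eta$ is therefore at most $(n+1)/(c_0\eta)=O(\log^3T)$. ∎

## C Deferred Proofs for Section 6

### C.1 Two estimates for the delay

The recursion $D_T(\nu)=1+e^{-d(v_{\nu+1})}D_T(\nu+1)$ and the bound $e^{-z}\le1/(1+z)$ give, by backward induction,
$$v_i\ge x>0\ \text{ for all }\nu<i\le t\quad\Longrightarrow\quad D_T(\nu)\le\max\{T-t,\ 1+1/d(x)\}.\tag{7}$$

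**Lemma 2.** Let $0\le t_1<t_2\le T$ and $n=t_2-t_1$. Let $\bar v$ be the average of $v$ over $(t_1,t_2]$. Then
$$\max_{t_1\le\nu<t_2}D_T(\nu)\ge\frac{n-1}{1+n\,d(\bar v)}.$$

*Proof.* Since $D_T\ge D_{t_2}$, we may assume $T=t_2$. Let $D\in[1,n]$ be the maximum. Put
$$e_t=\exp\Big(-\sum_{t_1<i\le t}d(v_i)\Big),\qquad U_\nu=\sum_{t=\nu}^{t_2-1}e_t.$$
Then $U_\nu\le De_\nu$, so $U_{t_1}\le D$ and $U_{\nu+1}\le(1-1/D)U_\nu$. Concavity gives $e_t\ge e^{-nd(\bar v)}$. At $\nu=t_2-\lceil D\rceil$ we obtain
$$De^{-nd(\bar v)}\le U_\nu\le De^{-(n-D-1)/D}.$$
Rearranging proves the claim. ∎

### C.2 Proof of Theorem 3

All the claimed regret scales tend to infinity. By Theorems 1 and 2, we may therefore replace $\mathcal L_T(\nu)$ by $gD_T(\nu)$ and optimize over sequences $v$.

Put $\beta=1+1/s$. By Lemma 1, $d$ is regularly varying at zero with index $s$. The uniform convergence, inversion and Karamata theorems [19, §1.5] give
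$$\frac{d(zx_T)}{d(x_T)}\to z^s,\qquad \frac{C_{zT}}{C_T}\to z^{1/\beta},\qquad \sum_{t\le T}x_t\sim\beta Tx_T.$$
The first two limits are locally uniform in $z>0$. Note also that $Td(x_T)\to\infty$.

**Part 1.** Lemma 2 on $(0,T]$ gives the lower bound. For the upper bound, put $D=T/(1+Td(B_T/T))$. Take $v_t=B_T/((1+\varepsilon)(T-D))$ for $t\le T-D$, and $v_t=0$ afterwards. By Theorem 2, Algorithm 1 then respects the budget. We have
$$D\,d\big(B_T/(T-D)\big)\ge1-o(1).$$
For weak signals this follows from $d(x)\sim Ix$ and $T-D=DTd(B_T/T)$. For strong signals it follows from $Td(B_T/T)\to\infty$. Concavity and (7) now give $\max_\nu D_T(\nu)\le(1+\varepsilon+o(1))D$.

**Part 2, upper bound.** Fix $\zeta>0$ and let $y(z)=[\beta(1+\zeta-z)]^{1/\beta}$, so that $-y'=y^{-1/s}$. The sequence $v_t=x_T\,y(t/T)^{-1/s}$ is increasing. Uniformly in $\nu$, summation and (7) give
$$\frac{aB(\nu)}{C_T}=y(0)-y(\nu/T)+o(1),\qquad \frac{gD_T(\nu)}{C_T}\le y(\nu/T)+o(1).$$
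The sum is at most $y(0)+o(1)$, and $y(0)\to\beta^{1/\beta}$ as $\zeta\to0$.

**Part 2, lower bound.** Suppose that $aB(\nu)+gD_T(\nu)\le\theta C_T$ for all $\nu$, along a sequence of horizons. Fix an integer $m$. Pass to a subsequence along which
$$\theta-aB(\lfloor jT/m\rfloor)/C_T\to y_j\ge0\qquad(0\le j\le m).$$
Lemma 2, applied to each of the $m$ windows, gives $y_j\ge[m(y_j-y_{j+1})]^{-s}$ for $j<m$.

Put $z_j=my_j^\beta$. The last inequality says that $y_{j+1}\le y_j(1-1/z_j)$. Hence $z_j\ge1$ and
$$z_j-z_{j+1}\ge z_j\big[1-(1-1/z_j)^\beta\big].$$
The right side is at least $1$, so $z_j\ge m-j$. It also tends to $\beta$ as $z_j\to\infty$. Summing gives $m\theta^\beta=z_0\ge(\beta-o(1))m$ as $m\to\infty$. Thus $\theta\ge\beta^{1/\beta}$.

**Part 3, upper bound.** Take $v_t=\kappa x_t$ for large $t$, extended to a nonincreasing sequence in $[0,1]$. By (7),
$$\max_\nu\{aB(\nu)+gD_T(\nu)\}\le(\beta\kappa+\kappa^{-s}+o(1))C_T.$$
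The coefficient is smallest at $\kappa=\kappa_s$, where it equals $(1+s)\kappa_s^{-s}$.

**Part 3, lower bound.** Suppose that a single sequence $v$ satisfies $aB(\nu)+gD_T(\nu)\le\theta C_T$ for all $\nu\le T$ and all large $T$. Put $y=\limsup_t aB(t)/C_t\le\theta$. Take $t\to\infty$ along a subsequence attaining this limit, and apply Lemma 2 on $(t,T]$ with $T=\lceil(1+\zeta)t\rceil$. This gives
$$\theta(1+\zeta)^{1/\beta}\ge y+\Big(y\,\frac{(1+\zeta)^{1/\beta}-1}{\zeta}\Big)^{-s}.$$
Letting $\zeta\to0$ yields $\theta\ge y+(y/\beta)^{-s}\ge\min_\kappa(\beta\kappa+\kappa^{-s})$. ∎

## D Deferred Proofs for Section 7

### D.1 Proof of Theorem 4

Under the global null, the FDR at time $T$ is $1-S(T)$. Hence $S(T)\ge1-\alpha$.

Given the seed, the thresholds $\tilde\lambda_i$ used before the first discovery are deterministic. Put $\Pi_t=\prod_{i\le t}(1-\tilde\lambda_i)$, so that $S(t)=\mathbb E\Pi_t$. For $t\ge\nu$, Lemma 1 and Jensen's inequality with weights $\Pi_\nu/S(\nu)$ give
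$$\mathbb P_\nu(R_t=0)\ge\mathbb E\big[\Pi_\nu(\Pi_t/\Pi_\nu)^\ell\big]\ge S(\nu)^{1-\ell}S(t)^\ell.$$
Since $\gamma\le\min(g,bF)$, for every integer $m\ge1$ we have
$$\mathcal G_T(\nu)\le g\sum_{t=\nu+1}^T\mathbb P_\nu(R_{t-1}\ge m)+bm.\tag{8}$$
Taking $m=1$ proves (1).

Now let the procedure be deterministic. Fix a history ending with its $(j-1)$th discovery, where $j\le1/\alpha$. Let $\tilde\lambda_i$ be the subsequent thresholds up to time $T$ if there is no further discovery.

Consider the stream in which every hypothesis in that history is a signal with the same deterministic $p$-value, and all later hypotheses are null. Any further discovery makes the final false discovery proportion at least $1/j$. Validity therefore forces $\prod_i(1-\tilde\lambda_i)\ge1-j\alpha$.

By Lemma 1, the conditional probability under $\mathbb P_\nu$ of a $j$th discovery is at most $1-(1-j\alpha)^\ell$. Multiply these bounds and apply (8) with $m=\lfloor1/\alpha\rfloor$. ∎

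### D.2 Proof of Theorem 5, part 1

All error terms below are uniform over streams and over $t\le T$.

**Step 1: A good event.** Couple the algorithm with a run of the learning routine on every block. Once stage 3 begins, the two agree.

In a round that either audits or tests at $\hat\lambda$, the conditional probability of a false discovery exceeds the conditional mean increment of $\hat V$ by at most $N^{-1/4}$. These increments are at most $JN^{1/4}$. By the Azuma–Hoeffding inequality, with probability $1-O(T^{-2})$, the number $V$ of false discoveries in every prefix of every block satisfies $V\le\hat V+N^{3/4+o(1)}$. The stopping rule then gives
$$V\le\alpha'R+2N^{7/8}.\tag{9}$$

Call round $i$ a *candidate* if $p_i\le1/J$. We have $\max_iq_i=O(J/T)$ and $\sum_iq_i/J\le-\log(1-\alpha')$. A second application of Azuma–Hoeffding gives, with probability $1-O(T^{-2})$,
$$1-\prod_{\text{null candidates }i}(1-q_i)\le\alpha'+\epsilon.\tag{10}$$

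Condition on the stream and on the coins of the learning routine, and assume (9) and (10). Only $n$ and the probing coins remain random, and they are independent.

**Step 2: The law of the first discovery.** Number the candidates $i_1<i_2<\cdots$. Let $X$ be the number of the first candidate that is probed, with $X=\infty$ if there is none. Then
$$w_j=\mathbb P(X=j)=q_{i_j}\prod_{l<j}(1-q_{i_l}).$$
Extend $w$ by zero. The product is monotone in $j$, and $h$ has bounded variation. Hence
$$\max_jw_j+\sum_j|w_{j+1}-w_j|=O(J/T).\tag{11}$$

**Step 3: Separation of scales.** Fix $t$, and let $m$ be the number of candidates up to time $t$. If $X>m$, there are no discoveries. By (11), the event $m-n+1<X\le m$ has probability $O(T^{0.98}J/T)=o(\epsilon)$.

Suppose $X\le m-n+1$. Let $\phi$ be the fraction of nulls among candidates $X,\dots,X+n-1$. Let $A(j)$ count the routine's discoveries up to time $t$ in blocks that start after candidate $j$. The function $A$ is nonincreasing, and stage 3 makes $A=A(X+n-1)$ discoveries.

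Summed over all blocks, the error terms in (9) are $O(T^{15/16})$, which is at most $\epsilon n$ for large $T$. The false discovery proportion therefore satisfies
$$\mathrm{FDP}_t\le\frac{n\phi+\alpha'A+\epsilon n}{n+A}\le\begin{cases}\alpha'+2\epsilon&\text{if }A\ge n/\epsilon,\\ \phi+2\epsilon&\text{if }A\le\epsilon n.\end{cases}$$

Fix $X$. If $n_1<n_2$ both fall outside these two cases, monotonicity of $A$ gives $\epsilon n_2<n_1/\epsilon$, so $n_2/n_1<J$. The probability of falling outside the two cases is thus $O(\log J/J)=o(\epsilon)$.

**Step 4: Averaging.** Now fix $n$. The values $X\le m-n+1$ with $A\ge n/\epsilon$ form an initial segment $\{1,\dots,z\}$, possibly empty. Shifting indices by at most $n$ and using (11), we get
$$\mathbb E[\phi;\ z<X\le m-n+1]\le\sum_{j>z}w_j\mathbf 1\{i_j\text{ is null}\}+O(nJ/T).$$
The probing coins are independent, so by (10) the sum is at most $\mathbb P(X>z)(\alpha'+\epsilon)$. The segment $X\le z$ contributes $\alpha'\,\mathbb P(X\le z)$.

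Add these two terms, the common error $2\epsilon$, and the exceptional probabilities. Averaging over $n$ and the conditioning gives
$$\mathbb E\,\mathrm{FDP}_t\le\alpha'+3\epsilon+o(\epsilon)\le\alpha$$
for all $T\ge T_0(\alpha,h)$. ∎

### D.3 Proof of Theorem 5, part 2

For $t\ge\nu$, the probability of no discovery by time $t$ is at most
$$\exp\Big(-\sum_{i\le\nu}q_i/J-F(1/J)\sum_{\nu<i\le t}q_i\Big).$$
Since $JF(1/J)\to\ell$, for weak signals this equals $e^{-H(\rho)-\ell[H(t/T)-H(\rho)]}+o(1)$, uniformly in $\nu$ and $t$. For strong signals and constant $h>0$, its sum over $t$ is $o(T)$.

Stage 2 lasts at most $O(T^{0.98}J+N)=o(T)$ rounds in expectation. By (9), each stage-3 block inside the drought produces $o(N)$ false discoveries in expectation. The block containing $\nu$ and the last block contribute $O(N)$. It remains to show that each full stage-3 block inside the burst gains at least $(g_\alpha-o(1))N$.

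Put $\pi_J=J(1-F(1-1/J))$. Since $G'(1)=0$, we have $\pi_J\to\pi$. By Hoeffding's inequality, with probability $1-o(1)$, both $|\hat\pi-\pi_J|$ and the errors of $\hat F$ on the grid are at most $N^{-1/4+o(1)}$.

On this event, the estimated objective converges uniformly to $\gamma$. Every $x$ with $\pi x<\alpha F(x)$ is approximated by feasible grid points, and $0$ is always feasible. Hence $\gamma(\hat\lambda)\ge g_\alpha-o(1)$.

The mean increment of $\hat V$ is $\pi_J\hat\lambda\le\alpha'F(\hat\lambda)+N^{-1/4+o(1)}$, while that of $R$ is at least $F(\hat\lambda)$. By Azuma–Hoeffding, $\hat V-\alpha'R\le N^{3/4+o(1)}$ throughout the block with probability $1-o(1)$, so the routine does not stop. Estimation and audits take $o(N)$ rounds in expectation. This gives the required gain. ∎

### D.4 Proof of Corollary 2

**Lower bound.** Let $D$ be the maximum over $\nu$ of the sum in (1), and put $U_t=\sum_{i=t+1}^TS(i)^\ell$. Then $U_t\le DS(t)^{\ell-1}$. Hence
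$$1\ge U_{t-1}-U_t=S(t)^\ell\ge\chi(U_t),\qquad \chi(x)=\max\big\{(x/D)^{\ell/(\ell-1)},\ (1-\alpha)^\ell\big\}.$$
The function $1/\chi$ is nonincreasing, and $U_0\le D$. Therefore
$$T\le\sum_{t=1}^T\frac{U_{t-1}-U_t}{\chi(U_t)}\le\int_0^D\frac{dx}{\chi(x)}+\frac1{\chi(0)}=D\,\frac{1-\alpha+\alpha\ell}{1-\alpha}+(1-\alpha)^{-\ell}.$$
Together with (1), this proves the lower bound.

**Upper bound.** Put $\theta=(1-\alpha)/(1-\alpha+\alpha\ell)$ and $\rho_1=1-\theta/(1-\alpha)$. Choose
$$H(y)=\log\Big(1+\frac{\min(y,\rho_1)}{(\ell-1)\theta}\Big).$$
Then $H(1)=-\log(1-\alpha)$, and $h=H'$ has bounded variation. For $\rho\le\rho_1$,
$$\int_\rho^1e^{-\ell H(y)}\,dy=\theta e^{-(\ell-1)H(\rho)},$$
because the two sides agree at $\rho_1$ and have the same derivative.

Consequently, $\int_\rho^1e^{-H(\rho)-\ell[H(y)-H(\rho)]}\,dy$ equals $\theta$ for $\rho\le\rho_1$. For $\rho>\rho_1$ it equals $(1-\alpha)(1-\rho)\le\theta$. Theorem 5 now gives $\max_\nu\mathcal E_T(\nu)\le\theta gT+o(T)$. ∎
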